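# THE SHARP WORST-CASE RATE OF SHRINKING PROJECTION ALGORITHMS FOR VARIATIONAL INEQUALITIES IN FIXED DIMENSION UNDER AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan and Cho proved that two shrinking projection algorithms converge strongly to the solution of a pseudomonotone variational inequality nearest to the starting point. We determine the speed of these algorithms in $\mathbb R^d$ when the operator is locally Lipschitz, a local error bound holds, and the inertial term is absent or negligible relative to the residual. The error after $n$ iterations is then $O(\exp(-cn^{1/d}))$, whereas the best earlier estimate known to us is $O(n^{-1/2})$. The exponent $1/d$ is sharp for every $d$, even for monotone operators. Under the same assumptions, convergence is linear for almost every starting point if the solution set is semialgebraic. The upper bounds extend to Hilbert spaces when the solution set is invariant under a closed subspace of codimension $d$.

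*2020 Mathematics Subject Classification.* 47J20, 47J25, 65K15, 90C25.

*Key words and phrases.* Variational inequality, shrinking projection method, subgradient extragradient method, error bound, convergence rate.

## 1. Introduction

Let $\mathcal C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $M:\mathcal H\to\mathcal H$. We study the problem

$$\text{(VIP)}\qquad \text{find } x^*\in\mathcal C \text{ such that } \langle Mx^*,x-x^*\rangle\ge 0,\quad\forall x\in\mathcal C,$$

and denote its solution set by $S$. Two standard methods are the extragradient method of Korpelevich [7] and the subgradient extragradient method of Censor, Gibali and Reich [4]. Under an error bound, methods of this type converge linearly to some solution [15], but they do not select a prescribed one.

The shrinking projection method of Takahashi, Takeuchi and Kubota [12] does select one. Each iteration produces a half-space containing $S$, and the starting point $x_0$ is projected onto the intersection of all half-spaces found so far. Tan and Cho [13, Theorems 3.4 and 3.7] combined this construction with an inertial subgradient extragradient step and two stepsize rules. They proved strong convergence to $q=P_S(x_0)$ for pseudomonotone, sequentially weakly continuous operators that are Lipschitz or uniformly continuous. Their theorems give no rate.

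The rates known for related schemes are polynomial. Pang [10, Theorem 4.8] proved $\|x_n-q\|=O(n^{-1/2})$ for Haugazeau's method under a linear error bound, and his argument also applies when all half-spaces are kept. To our knowledge, this is the best available estimate for the shrinking projection method with a general solution set. Barros, Guigues, Behling and Santos [1] obtained norm rates for Halpern iterations under Hölder error bounds. Geometric rates are known for other cutting-plane schemes, such as the ellipsoid method [8] and, under additional assumptions, the method of Topkis [14]. These schemes choose their points or cuts differently. A projection of $x_0$ lies on the boundary of the current polyhedron, so the next cut may remove very little volume.

This paper determines the rate of the shrinking projection iteration itself. Suppose that $\mathcal H=\mathbb R^d$, that $M$ is Lipschitz and satisfies an error bound near $q$, and that the inertial displacement is negligible relative to the residual. For both algorithms of [13] we prove the following.

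- For every starting point, $\|x_n-q\|=O(\exp(-cn^{1/d}))$ (Theorem 3.5). The iteration bound for accuracy $\varepsilon$ thus drops from $O(\varepsilon^{-2})$ to $O(\log^d(1/\varepsilon))$.
- If $P_S$ is $C^2$ with constant rank near $x_0$, convergence is linear (Theorem 3.6). For semialgebraic $S$, this covers almost every $x_0$.
- For every $d$, there are a monotone problem and admissible parameters with $\|x_n-q\|\ge\exp(-c'n^{1/d})$ for all $n$ (Theorem 4.1).

Section 2 collects the tools we use. Section 3 proves convergence and the upper bounds, and applies the counting argument to Kelley's cutting-plane method. Section 4 constructs the worst-case example, and Section 5 concludes.

## 2. Preliminaries

For a nonempty closed convex set $D\subset\mathcal H$, the metric projection satisfies

$$\|P_Dx-p\|^2\le\|x-p\|^2-\|x-P_Dx\|^2,\qquad\forall x\in\mathcal H,\ p\in D.\tag{2.1}$$

The residual $r(x):=\|x-P_{\mathcal C}(x-Mx)\|$ vanishes exactly on $S$. It is well known that

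$$\|x-P_{\mathcal C}(x-tMx)\|\ge\min\{1,t\}\,r(x),\qquad\forall x\in\mathcal H,\ t>0.\tag{2.2}$$

A mapping $F$ is *firmly nonexpansive* if $\langle Fx-Fy,x-y\rangle\ge\|Fx-Fy\|^2$ on its domain. We use Helly's theorem and the following classical facts.

**Lemma 2.1.** *Let $E=-E$ be a convex body in $\mathbb R^D$, and let $\|\cdot\|_E$ be the norm with unit ball $E$.*

1. *A subset of $E$ whose points are at mutual $\|\cdot\|_E$-distance at least $\eta$ has at most $(1+2/\eta)^D$ elements.*
2. *If $g$ is linear, $h=\max_Eg>0$ and $w>0$, then $\operatorname{vol}(E\cap\{|g|\le w\})\le(Dw/h)\operatorname{vol}E$.*

*Proof.* The first claim is the usual packing bound. For the second, normalize $\|g\|=1$ and let $A$ be the area of the section $E\cap\{g=0\}$. By Brunn's theorem, no parallel section is larger, so the slab has volume at most $2wA$. The body $E$ contains a double cone of volume $2hA/D$. □

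**Lemma 2.2.** *A firmly nonexpansive mapping from a subset of $\mathbb R^d$ to $\mathbb R^d$ has a firmly nonexpansive extension to $\mathbb R^d$.*

This is Kirszbraun's theorem applied to $2F-I$.

## 3. Main results

We impose the following conditions throughout this section.

- **(C1)** The set $\mathcal C$ is closed and convex, and $S\ne\emptyset$.
- **(C2)** The operator $M$ is continuous, and $\langle My,y-p\rangle\ge0$ for all $y\in\mathcal C$ and $p\in S$.

Every continuous pseudomonotone operator satisfies (C2). By Minty's lemma,
$$S=\{p\in\mathcal C:\langle My,y-p\rangle\ge0\ \ \forall y\in\mathcal C\},$$
so $S$ is closed and convex. Put $q=P_S(x_0)$ and $R=\|q-x_0\|$.

Rules (a) and (b) below give Algorithms 3.1 and 3.2 of [13]. We omit the stopping test, since it may return a solution other than $q$.

---

**Algorithm 3.1** (Tan and Cho [13])

**Initialization.** Choose $x_0,x_1\in\mathcal H$, $\mu\in(0,1)$, $\beta\in(1/(2-\mu),1/\mu)$ and $\theta>0$. Set $\mathcal C_1=\mathcal H$ and $b=\min\{1/\beta,\,2-1/\beta\}$, so that $b>\mu$.

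**Step 1.** Choose $\theta_n\in[-\theta,\theta]$ and set $u_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** Compute
$$y_n=P_{\mathcal C}(u_n-\beta\lambda_nMu_n),\qquad z_n=P_{\mathcal T_n}(u_n-\lambda_nMy_n),$$
where $\mathcal T_n=\{x:\langle u_n-\beta\lambda_nMu_n-y_n,x-y_n\rangle\le0\}$. Write
$$A_n=\|u_n-y_n\|^2+\|z_n-y_n\|^2,\qquad Q_n=2\langle Mu_n-My_n,z_n-y_n\rangle.$$
The stepsizes follow one of two rules.

(a) Fix $\lambda_1>0$ and a summable sequence $\xi_n\ge0$. Set $\lambda_{n+1}=\min\{\mu A_n/Q_n,\lambda_n+\xi_n\}$ if $Q_n>0$, and $\lambda_{n+1}=\lambda_n+\xi_n$ otherwise. Put $\mu_n=\mu\lambda_n/\lambda_{n+1}$.

(b) Fix $\bar\lambda>0$ and $\ell\in(0,1)$. Let $\lambda_n$ be the first of $\bar\lambda,\bar\lambda\ell,\bar\lambda\ell^2,\dots$ for which the resulting points satisfy $\lambda_nQ_n\le\mu A_n$. Put $\mu_n=\mu$.

**Step 3.** Set $\mathcal C_{n+1}=\mathcal C_n\cap H_n$ and $x_{n+1}=P_{\mathcal C_{n+1}}(x_0)$, where
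$$H_n=\{p:\|z_n-p\|^2\le\|u_n-p\|^2-(b-\mu_n)A_n\}.$$

---

We first show that the algorithm converges under (C1) and (C2) alone. Since $A_n\ge2\|u_n-y_n\|\|z_n-y_n\|$, any accepted or trial stepsize $t$ and its associated points satisfy

$$tQ_n>\mu A_n\ \Longrightarrow\ t\|Mu_n-My_n\|>\mu\|u_n-y_n\|.\tag{3.1}$$

**Lemma 3.1.** *Let $v_k\to v$, $0<t_k\to0$ and $w_k=P_{\mathcal C}(v_k-\beta t_kMv_k)$. If $t_k\|Mv_k-Mw_k\|>\mu\|v_k-w_k\|$ for all $k$, then $v\in S$, and $M$ is not Lipschitz on any neighborhood of $v$.*

*Proof.* We have $w_k\to P_{\mathcal C}v$, so $\{Mv_k-Mw_k\}$ is bounded. The hypothesis then gives $w_k\to v$, and the second claim follows. By (2.2), for large $k$,
$$r(v_k)\le\frac{\|v_k-w_k\|}{\beta t_k}\le\frac{\|Mv_k-Mw_k\|}{\beta\mu}\to0.$$
Hence $r(v)=0$. □

In particular, the search in rule (b) terminates. Otherwise (3.1) and Lemma 3.1 would give $u_n\in S$, and in that case the first trial is accepted.

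The next lemma is contained in [13, Lemmas 3.2 and 3.6]. We include the proof to show that (C2) suffices.

**Lemma 3.2.** *For every $n$, $S\subset H_n$.*

*Proof.* Let $p\in S\subset\mathcal C\subset\mathcal T_n$. By (2.1) and (C2),
$$\|z_n-p\|^2\le\|u_n-p\|^2-\|u_n-z_n\|^2-2\lambda_n\langle My_n,z_n-y_n\rangle.$$
Both rules give $\lambda_nQ_n\le\mu_nA_n$. Together with $z_n\in\mathcal T_n$, this yields
$$-2\lambda_n\langle My_n,z_n-y_n\rangle\le\mu_nA_n-\frac2\beta\langle u_n-y_n,z_n-y_n\rangle=\mu_nA_n-\frac{A_n-\|u_n-z_n\|^2}{\beta}.$$
Combine these inequalities and use $0\le\|u_n-z_n\|^2\le2A_n$. □

Thus each $H_n$ is a half-space or all of $\mathcal H$. For $n\ge2$, the numbers $\|x_n-x_0\|$ are nondecreasing and at most $R$. Put $\delta_n=\operatorname{dist}(x_n,S)$. From (2.1) and $R\le\|x_n-x_0\|+\delta_n$ we obtain

$$\|x_m-q\|^2\le R^2-\|x_n-x_0\|^2\le2R\delta_n,\qquad m\ge n\ge2.\tag{3.2}$$

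In particular, $\delta_n\le R$ for $n\ge2$.

**Proposition 3.3.** *Under (C1) and (C2), $x_n\to q$ in norm. If $M$ is Lipschitz near $q$, then also $\inf_n\lambda_n>0$ and $\mu_n\to\mu$.*

*Proof.* For $m\ge n\ge2$, (2.1) gives $\|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2$. Hence $x_n$ and $u_n$ converge to a point $x^*$ with $\|x^*-x_0\|\le R$. To prove $x^*=q$, it suffices to show that $x^*\in S$.

Suppose that $\inf_n\lambda_n>0$. Under rule (a), $\{\lambda_n\}$ converges because $\lambda_{n+1}\le\lambda_n+\xi_n$. So $\mu_n\to\mu$ under either rule. The definition of $H_n$ and (2.2) now give $\gamma>0$ such that
$$\operatorname{dist}(u_n,H_n)\ge\gamma\,r(u_n)\quad\text{for all large }n.\tag{3.3}$$
Since $x_{n+1}\in H_n$, it follows that $r(x^*)=0$.

Suppose instead that $\inf_n\lambda_n=0$. Under rule (a), $\lambda_n\to0$ and $\lambda_{n+1}<\lambda_n$ infinitely often, and at those indices (3.1) applies with $t=\lambda_n$. Under rule (b), it applies to the rejected trials $t=\lambda_n/\ell$ along a subsequence tending to zero. By Lemma 3.1, $x^*\in S$ and $M$ is not Lipschitz near $x^*=q$. This proves both claims. □

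Proposition 3.3 contains both convergence theorems of [13], but its ingredients are known. See [2] for the shrinking projection argument without demiclosedness, and [3, 16] for the use of Minty solutions in place of monotonicity.

The new ingredient is the following counting lemma. As in low-dimensional linear programming [5], it uses the fact that $d$ constraints suffice to certify a subproblem. We show that the constraint with the largest multiplier must come from a list of logarithmic length.

**Lemma 3.4.** *Let $p_1,\dots,p_N\in\mathbb R^d$, $\eta_1,\dots,\eta_N>0$, $\kappa\ge1$ and $\Lambda\ge2$. Let $\varphi_j(p)=\langle Y_j,(p,1)\rangle$, $1\le j\le N$, be affine functions that are all nonnegative at some common point. Assume that:*

1. *$\|Y_n\|\le\Lambda$ and $\|(p_n,1)\|\le\Lambda\eta_n$ for all $n$;*
2. *$\varphi_j(p_n)\ge-\eta_n$ for all $j,n$, $\ \varphi_j(p_n)\ge0$ for $j<n$, and $\varphi_n(p_n)\le-\eta_n/\kappa$ for all $n$;*
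3. *for each $m\le N$, no point of $\operatorname{conv}\{p_1,\dots,p_m\}$ satisfies $\varphi_1\ge0,\dots,\varphi_m\ge0$.*

*Then $N\le dG^d$, where $D=d+1$ and $G=(1+4Dd\kappa)^D(1+2D\log_2\Lambda)$.*

*Proof.* Put $X_n=(p_n,1)/\eta_n$. For $1\le a\le j\le N$, define
$$E_{a,j}=\{Y\in\mathbb R^D:\|Y\|\le\Lambda,\ |\langle Y,X_n\rangle|\le d\text{ for }a\le n\le j\},$$
and let $\Gamma(a)=\{j\in[a,N]:Y_j\in E_{a,j}\}$.

*Step 1: $|\Gamma(a)|\le G$.* Fix $a$ and write $E_j=E_{a,j}$. These symmetric convex bodies decrease with $j$, and they lie between the balls of radii $1/\Lambda$ and $\Lambda$.

Split $\Gamma(a)$ into consecutive blocks. A block with first element $s$ continues as long as its elements $j$ satisfy
$$\max_{Y\in E_s}\langle Y,X_j\rangle\le2Dd.\tag{3.4}$$
The first $j$ that violates (3.4) starts the next block. For this $j$, Lemma 2.1(2) gives $\operatorname{vol}E_j\le\frac12\operatorname{vol}E_s$. Hence there are at most $1+2D\log_2\Lambda$ blocks.

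If $i<j$ belong to the block starting at $s$, then $Y_i,Y_j\in E_s$. Assumption (2) and (3.4) give
$$1/\kappa\le\langle Y_i-Y_j,X_j\rangle\le2Dd\,\|Y_i-Y_j\|_{E_s}.$$
By Lemma 2.1(1), the block has at most $(1+4Dd\kappa)^D$ elements.

*Step 2: every $m\le N$ is the last term of a chain*
$$j_1\in\Gamma(1),\quad j_2\in\Gamma(j_1+1),\quad\dots,\quad j_k\in\Gamma(j_{k-1}+1),\qquad k\le d.\tag{3.5}$$
Let $P=\operatorname{conv}\{p_1,\dots,p_m\}$. By assumption (3) and Helly's theorem, some subfamily of at most $d+1$ of the sets $P,\{\varphi_1\ge0\},\dots,\{\varphi_m\ge0\}$ has empty intersection. This subfamily includes $P$, because the other sets have a common point. So it involves at most $d$ of the functions $\varphi_i$.

The image of $P$ under these functions is a compact convex set disjoint from the nonnegative orthant. Separation gives $I\subset[1,m]$ with $|I|\le d$ and weights $w_i>0$ such that
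$$\sum_{i\in I}w_i\langle Y_i,X_n\rangle<0,\qquad1\le n\le m.\tag{3.6}$$

Let $a\le m$. For $a\le n\le m$, the terms of (3.6) with $i<a$ are nonnegative. Therefore $I\cap[a,m]\ne\emptyset$. Choose $j$ in this set with the largest weight. By (3.6) and assumption (2),
$$-1\le\langle Y_j,X_n\rangle\le\sum_{i\in I\cap[a,m],\ i\ne j}\frac{w_i}{w_j}\le d-1,\qquad a\le n\le m.$$
Thus $j\in\Gamma(a)$.

Start with $a=1$, and repeat with $a=j+1$ as long as $j<m$. The selected indices increase and belong to $I$, so we reach $j=m$ after at most $d$ selections.

By Step 1, there are at most $G+\dots+G^d\le dG^d$ chains (3.5). The lemma follows. □

For the rates we need three further conditions.

- **(C3)** There is a closed subspace $V$ of finite codimension $d\ge1$ with $S+V=S$. If $\mathcal H=\mathbb R^d$, one can take $V=\{0\}$.
- **(C4)** On a neighborhood of $q$, $M$ is Lipschitz and $\operatorname{dist}(x,S)\le\kappa_0r(x)$ for some $\kappa_0>0$.
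- **(C5)** $\|u_n-x_n\|\le\epsilon_nr(x_n)$ for some sequence $\epsilon_n\to0$.

Condition (C5) holds for $\theta_n=0$. It also holds for $\theta_n=\min\{\theta,\ r(x_n)/(n\|x_n-x_{n-1}\|)\}$, with $\theta_n=\theta$ when $x_n=x_{n-1}$.

**Theorem 3.5.** *Suppose that (C1)–(C5) hold, and let $\{x_n\}$ be generated by Algorithm 3.1 with either stepsize rule. Then there are $c_1,c_2>0$ such that*
$$\|x_n-q\|\le c_1\exp(-c_2n^{1/d}),\qquad\forall n\ge1.$$

*Proof.* By (3.2), we may assume that $R>0$ and $\delta_n>0$ for all $n\ge2$.

Every half-space containing $S$ has its normal in $V^\perp$. Hence $S$ and all the sets $\mathcal C_n$ are invariant under $V$, and their projections map $x_0+V^\perp$ into itself. In particular, $q$ and all $x_n$ with $n\ge2$ lie in this affine space. We identify it with $\mathbb R^d$, with origin $x_0$.

Let $\varphi_n$ be the affine function with unit gradient such that $H_n=\{\varphi_n\ge0\}$. If $H_n=\mathcal H$, put $\varphi_n=0$. By Lemma 3.2,
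$$\varphi_n(x)\ge-\operatorname{dist}(x,S),\qquad\forall x.\tag{3.7}$$

Proposition 3.3 shows that (3.3) holds. Since $r$ is Lipschitz near $q$, (C5) gives, for large $n$,
$$\operatorname{dist}(x_n,H_n)\ge\gamma r(u_n)-\|u_n-x_n\|\ge\tfrac\gamma2r(x_n).$$
By (C4), there are $n_0\ge2$ and $\kappa\ge1$ such that
$$\varphi_n(x_n)\le-\delta_n/\kappa,\qquad n\ge n_0.\tag{3.8}$$

Let $0<\delta\le R$, and suppose that $\delta_n\ge\delta$ for $n_0\le n<n_0+N$. We apply Lemma 3.4 on these indices, with points $x_n/R$, numbers $\delta_n/R$, functions $p\mapsto\varphi_n(Rp)/R$, and $\Lambda=3R/\delta$. All the functions are nonnegative at $q/R$.

Assumption (1) holds because $\|x_n\|\le R$ and $|\varphi_n(0)|\le\delta_n+\|x_n\|\le2R$. Assumption (2) follows from (3.7), (3.8) and $x_n\in\mathcal C_n$.

For assumption (3), let $x\in\operatorname{conv}\{x_{n_0},\dots,x_m\}$ satisfy $\varphi_j(x)\ge0$ for $n_0\le j\le m$. This convex hull lies in $\mathcal C_{n_0}$, so $x\in\mathcal C_{m+1}\subset\mathcal C_m$. Also $\|x\|\le\|x_m\|$. Uniqueness of the projection forces $x=x_m$, which contradicts (3.8).

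Lemma 3.4 therefore gives $N\le K\log^d(3R/\delta)$, where $K$ depends only on $d$ and $\kappa$. Taking $\delta=\varepsilon^2/(2R)$ with $0<\varepsilon\le R$ and using (3.2), we obtain
$$\|x_n-q\|\le\varepsilon\qquad\text{for all }n\ge n_0+K\log^d(6R^2/\varepsilon^2).$$
This implies the stated rate. □

Call $x_0$ *regular* if the restriction of $P_S$ to $x_0+V^\perp$ is of class $C^2$ near $x_0$ and its derivative has constant rank there.

**Theorem 3.6.** *Suppose that (C1)–(C5) hold and $x_0$ is regular. Then there are $c_1,c_2>0$ such that $\|x_n-q\|\le c_1e^{-c_2n}$ for all $n\ge1$.*

*Proof.* We keep the reductions and notation of the preceding proof, and replace $S$ by its section in $\mathbb R^d$. The constants $K_i$ below do not depend on $n$.

The derivative $P_S'(x_0)$ is symmetric, because $P_S$ is the gradient of $\frac12(\|\cdot\|^2-\operatorname{dist}(\cdot,S)^2)$. Let $T$ be its range. Taylor's formula for small $\tau$, and the trivial bound $\operatorname{dist}(q+\tau,S)\le\|\tau\|$ otherwise, give
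$$\operatorname{dist}(q+\tau,S)\le K_1\|\tau\|^2,\qquad\forall\tau\in T.\tag{3.9}$$

By the constant rank theorem, $P_S^{-1}(q)$ is, near $x_0$, a manifold with tangent space $T^\perp$ at $x_0$. This fibre is convex, being a translate of the normal cone to $S$ at $q$. It is therefore contained in $x_0+T^\perp$ and contains a ball of some radius $s>0$ about $x_0$ in that space. So $\langle x_0+w-q,p-q\rangle\le0$ whenever $p\in S$, $w\in T^\perp$ and $\|w\|\le s$. Equivalently,
$$s\|P_{T^\perp}(p-q)\|\le\langle q-x_0,p-q\rangle,\qquad\forall p\in S.\tag{3.10}$$

For $n\ge n_0$, write $x_n-q=\tau_n+\nu_n$ with $\tau_n\in T$ and $\nu_n\in T^\perp$. Since $\|x_n-x_0\|\le R$, we have $\langle q-x_0,x_n-q\rangle\le0$. Using (3.2), and (3.10) with $p=P_Sx_n$, we get
$$\|\tau_n\|^2\le2R\delta_n,\qquad\|\nu_n\|\le(1+R/s)\delta_n.\tag{3.11}$$

Let $g_n=P_T\nabla\varphi_n$. If $g_n\ne0$, take $\tau=\tau_n-\sqrt{\delta_n}\,g_n/\|g_n\|$. By (3.7)–(3.9),
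$$-K_1\|\tau\|^2\le\varphi_n(q+\tau)\le\|\nu_n\|-\sqrt{\delta_n}\,\|g_n\|.$$
With (3.11), this gives $\|g_n\|\le K_2\sqrt{\delta_n}$.

Now consider the indices $n\ge n_0$ with $\delta_n\in(\delta/2,\delta]$. For any two of them, $n<m$, we have
$$\frac{\delta}{2\kappa}\le\varphi_n(x_m)-\varphi_n(x_n)\le K_2\sqrt\delta\,\|\tau_m-\tau_n\|+\|\nu_m-\nu_n\|.$$
The corresponding points $(\tau_n/\sqrt\delta,\nu_n/\delta)$ are thus separated, and by (3.11) bounded, with constants independent of $\delta$. So there are at most $K_3$ such indices.

It follows that, for each $k$, some $n$ with $n_0\le n\le n_0+K_3k$ satisfies $\delta_n\le2^{-k}R$. Inequality (3.2) completes the proof. □

**Corollary 3.7.** *Let $\mathcal H=\mathbb R^d$, and suppose that (C1), (C2) and (C5) hold.*

1. *If (C4) holds and $S$ is a singleton, convergence is linear for every $x_0$.*
2. *If $S$ is semialgebraic and (C4) holds at every point of $S$, convergence is linear for all $x_0$ outside a closed set of measure zero.*
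3. *If $M$ is affine and $\mathcal C$ is polyhedral, the rate of Theorem 3.5 holds for every $x_0$, and convergence is linear for almost every $x_0$.*

*Proof.* In (1), $P_S$ is constant. In (2), $P_S$ is semialgebraic, so it is $C^2$ with locally constant rank outside a closed semialgebraic set of dimension less than $d$. In (3), the map $x\mapsto x-P_{\mathcal C}(x-Mx)$ is piecewise affine, so $S$ is semialgebraic. Its inverse is locally upper Lipschitz by Robinson's theorem on polyhedral multifunctions [11], which gives (C4). □

Lemma 3.4 also applies to Kelley's method [6], with no error bound assumption.

**Corollary 3.8.** *Let $f:\mathbb R^d\to\mathbb R$ be convex, let $X$ be compact and convex, and let $v_1\in X$. Put $l_j=f(v_j)+\langle g_j,\cdot-v_j\rangle$ with $g_j\in\partial f(v_j)$. For $n\ge2$, let $v_n$ be the least-norm minimizer of $\max_{j<n}l_j$ on $X$, and let $t_n$ be the minimum value. Then, as $\varepsilon\downarrow0$, some $n=O(\log^{d+1}(1/\varepsilon))$ satisfies*
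$$f(v_n)-\min_Xf\le f(v_n)-t_n\le\varepsilon.$$

*Proof.* Apply Lemma 3.4 in $\mathbb R^{d+1}$ to
$$p_n=(v_n,t_n),\qquad\eta_n=f(v_n)-t_n,\qquad\varphi_n(v,t)=t-l_n(v),$$
for $n\ge2$ and as long as $\eta_n>\varepsilon$. The functions are nonnegative on the epigraph of $f$. Assumptions (1) and (2) hold with $\Lambda=O(1/\varepsilon)$ and $\kappa=1$.

Suppose that $(v,t)\in\operatorname{conv}\{p_2,\dots,p_m\}$ satisfies $\varphi_2,\dots,\varphi_m\ge0$. It also satisfies $t\ge l_1(v)$, so $t\ge t_m$. Since $\{t_n\}$ is nondecreasing, $t=t_m$, and only indices with $t_n=t_m$ carry weight. For these indices, $v_m$ also minimizes $\max_{j<n}l_j$, so $\|v_n\|\le\|v_m\|$. Thus $v$ minimizes $\max_{j<m}l_j$ and $\|v\|\le\|v_m\|$. Hence $(v,t)=p_m$, contradicting $\varphi_m(p_m)<0$. This verifies assumption (3). □

**Remark 3.9.**

1. Theorem 3.5 needs no smoothness of $S$, no interior point of $S$ and no nondegeneracy at $q$. The algorithm uses neither $d$ nor the constants in (C4).
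2. The constant in Lemma 3.4 grows very fast with $d$. The gain over the dimension-free estimate of [10] concerns fixed $d$ and small $\varepsilon$. For Kelley's method, exponential dependence on the dimension is known to be unavoidable [9, Section 3.3.2].

## 4. A worst-case example

This section shows that the exponent in Theorem 3.5 cannot be improved. In particular, regularity cannot be omitted from Theorem 3.6 when $d\ge2$. The iterates will behave like a counter with $d$ digits: each time one coordinate advances, the later coordinates are reset.

**Theorem 4.1.** *Let $d\ge1$ and $\mathcal C=\mathcal H=\mathbb R^d$. There is a monotone, $\frac32$-Lipschitz operator $M$ with $S=\mathbb R^d_+$ and $\operatorname{dist}(x,S)\le2r(x)$ for all $x$, with the following property. Run Algorithm 3.1 with*
$$x_0=x_1=-e_1,\qquad\theta_n=0,\qquad\beta=1,\qquad\mu=\tfrac12,$$
*using rule (a) with $\lambda_1=\frac14$ and $\xi_n=0$, or rule (b) with $\bar\lambda=\frac14$. Then, for some $c_3>0$,*
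$$\|x_n-q\|\ge\exp(-c_3n^{1/d}),\qquad\forall n\ge1.$$

*Proof.* Here $q=0$. Put $c=35/192$ and $\rho=1-c$. Let $B$ be sufficiently large in terms of $d$. All constants in $O(\cdot)$ depend only on $d$.

*Step 1: points and half-spaces.* For $k\ge0$, let $J_k=\lfloor\log_B(\rho^{-k})/(2d)\rfloor$. A *word of level $k$* is a tuple $\omega=(k,j_2,\dots,j_i)$ with $1\le i\le d$ and $1\le j_l\le J_k$. List all words as $\omega_1,\omega_2,\dots$ in lexicographic order, with each word preceding its extensions.

For such a word, put $t=\rho^k$ and $b_l=tB^{(d-l)J_k+j_l}$. If $i\ge2$, then $J_k\ge1$ and
$$t\le B^{-2},\qquad b_l\ge Bt,\qquad b_l\ge Bb_{l+1},\qquad b_2^2\le tB^{-2}.\tag{4.1}$$
Let $w=c(1-2d/B)$ and $w'=2c/B$. Define
$$p^\omega=(-t,b_2,\dots,b_i,0,\dots,0),\qquad\psi_\omega(p)=p_1+t+t\sum_{l=2}^iw_l\Big(\frac{p_l}{b_l}-1\Big),$$
where $w_l=w'$ for $l<i$ and $w_i=w$. The weights sum to at most $c$.

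We claim that
$$\psi_{\omega_n}(p^{\omega_m})\ge0\quad\text{for }m\ge n,\tag{4.2}$$
with equality when $\omega_n$ is a prefix of $\omega_m$. The prefix case is immediate. If $\omega_m$ has a higher level, then $p_1+t\ge ct$, while the remaining terms sum to at least $-ct$. Otherwise the words first differ at some position $l\ge2$. The earlier terms then vanish, the $l$-th term is at least $tw'(B-1)\ge ct$, and the later terms sum to at least $-ct$. This proves (4.2).

*Step 2: the points are successive projections.* Fix $\omega=(k,j_2,\dots,j_i)$, and let $\omega|l$ be its prefix of length $l$. The equation $p^\omega-x_0=\sum_{l=1}^i\alpha_l\nabla\psi_{\omega|l}$ is the triangular system
$$w\alpha_l+w'\sum_{l'>l}\alpha_{l'}=\frac{b_l^2}{t}\quad(2\le l\le i),\qquad\sum_{l=1}^i\alpha_l=1-t.$$
For large $B$, backward induction using $w'\le w$ and (4.1) gives $0<\alpha_l\le b_l^2/(wt)$ for $l\ge2$. These coefficients sum to $O(B^{-2})$, so $\alpha_1\ge0$ as well.

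The constraints of all prefixes are active at $p^\omega$. Together with (4.2), this shows that $x_n:=p^{\omega_n}$ is the projection of $x_0$ onto
$$\{p:\psi_{\omega_2}(p)\ge0,\dots,\psi_{\omega_n}(p)\ge0\}.\tag{4.3}$$
Here we used that $\omega_1=(0)$ has no proper extensions and that $p^{\omega_1}=x_0$.

Write $x_n=(-t_n,x_n')$ and $a_n:=\nabla\psi_{\omega_{n+1}}=(1,\sigma_n)$. The word $\omega_{n+1}$ arises from $\omega_n$ in one of three ways: passing to the next level, appending the digit $1$, or increasing one digit $j_l$ by one and deleting those after it. The value $\psi_{\omega_{n+1}}(x_n)$ is respectively $-ct_n$, $-wt_n$ or $-w(1-1/B)t_n$. Hence
$$\psi_{\omega_{n+1}}(p)=\langle a_n,p-x_n\rangle-\gamma_nt_n,\qquad\gamma_n=c+O(1/B).\tag{4.4}$$
In all three cases, the definitions and (4.1) give
$$x_n'\ge0,\qquad\sigma_n\ge0,\qquad\|\sigma_n\|=O(1/B),\qquad\langle\sigma_n,x_n'\rangle=O(t_n/B).\tag{4.5}$$

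*Step 3: the operator.* Put
$$s_n=\frac{\gamma_n}{c\|a_n\|^2}=1+O(1/B),\qquad g_n=s_nt_na_n,\qquad y_n=x_n+\tfrac14g_n.$$
We seek $M=\frac12(I-P_{\mathbb R^d_+})+F$, where $F$ is firmly nonexpansive and vanishes on $\mathbb R^d_+$, such that
$$Mx_n=-g_n,\qquad My_n=-\tfrac34g_n.\tag{4.6}$$

Let $v=(-h,v')$ be $x_n$ or $y_n$. Then $h=t_n$ or $h=(\frac34+O(1/B))t_n$, respectively. By (4.5), the value of $F$ prescribed by (4.6) has the form $Fv=-(h/2+e,f)$, where
$$|e|+\|f\|=O(t_n/B),\qquad f\ge0,\qquad v'\ge x_n'\ge0,\qquad\langle f,v'\rangle=O(t_n^2/B).$$
Let $\tilde v=(-\tilde h,\tilde v')$ be another of these points, with index $m\ge n$, so that $t_m\le t_n$. Expanding gives
$$\begin{aligned}
&\langle Fv-F\tilde v,v-\tilde v\rangle-\|Fv-F\tilde v\|^2\\
&\qquad=\tfrac14(h-\tilde h)^2-(e-\tilde e)^2-\|f-\tilde f\|^2+\langle f-\tilde f,\tilde v'-v'\rangle\\
&\qquad\ge\tfrac14(h-\tilde h)^2+\langle f,\tilde v'\rangle-O(t_n^2/B).
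\end{aligned}\tag{4.7}$$

Suppose first that the levels differ, or that one point is an $x$ and the other a $y$. Since $\rho^2<0.67$ and $0.81<\rho<0.82$, we have $|h-\tilde h|\ge t_n/20$ for large $B$.

In the remaining case, $m>n$ and $t_m=t_n$. Then (4.2) and (4.4) give $\langle\sigma_n,x_m'-x_n'\rangle\ge\gamma_nt_n$. Therefore
$$\langle f,\tilde v'\rangle\ge\tfrac34s_nt_n\langle\sigma_n,x_m'\rangle\ge\tfrac34s_n\gamma_nt_n^2.$$

In both cases, (4.7) is positive for large $B$. In particular, the prescribed points are distinct.

Finally, let $p\in\mathbb R^d_+$. Since $Fv\le0$ coordinatewise,
$$\langle Fv,v-p\rangle-\|Fv\|^2\ge\tfrac14h^2-e^2-\|f\|^2-\langle f,v'\rangle>0.$$

The prescribed data are thus firmly nonexpansive, and Lemma 2.2 extends $F$ to $\mathbb R^d$. The resulting operator $M$ is monotone and $\frac32$-Lipschitz. It vanishes on $\mathbb R^d_+$ and satisfies
$$\langle Mx,x-P_{\mathbb R^d_+}x\rangle\ge\tfrac12\operatorname{dist}(x,\mathbb R^d_+)^2.$$
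Hence $S=\mathbb R^d_+$ and $\operatorname{dist}(x,S)\le2\|Mx\|=2r(x)$.

*Step 4: the run of the algorithm.* The Lipschitz bound gives $Q_n\le\frac32A_n$, so both rules keep $\lambda_n=\frac14$ and $b-\mu_n=\frac12$. At the point $x_n$, (4.6) shows that the algorithm computes $y_n$, $\mathcal T_n=\mathbb R^d$ and $z_n=x_n+\frac3{16}g_n$. The inequality defining $H_n$ becomes
$$\tfrac9{256}\|g_n\|^2-\tfrac38\langle g_n,p-x_n\rangle\le-\tfrac{17}{512}\|g_n\|^2,$$
that is, $\langle g_n,p-x_n\rangle\ge c\|g_n\|^2$. By the choice of $s_n$ and (4.4), this is exactly $\psi_{\omega_{n+1}}(p)\ge0$. Induction and (4.3) show that the algorithm generates the sequence $\{p^{\omega_n}\}$.

Level $k$ contains at least $\max\{1,J_k^{d-1}\}$ words, and $J_k$ grows linearly in $k$. So there is $c'>0$ such that $n\ge c'k^d$ whenever $\omega_n$ has level $k$. For this $k$,
$$\|x_n-q\|\ge\rho^k\ge\exp\big(-\log(1/\rho)\,(n/c')^{1/d}\big).\qquad\square$$

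## 5. Conclusions

Under local Lipschitz continuity, a local error bound and negligible inertia, the shrinking projection algorithms of [13] reach the nearest solution in $\mathbb R^d$ to accuracy $\varepsilon$ within $O(\log^d(1/\varepsilon))$ iterations. A monotone problem whose solution set is an orthant attains this order. For regular starting points, the count is $O(\log(1/\varepsilon))$.

Strong convergence holds for every bounded inertial sequence, but our rates require (C5). We do not know whether they remain valid for a constant nonzero inertial parameter.
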